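\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\XX}{\mathbb X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\ER}{\mathscr R_T(\mathcal A)}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Randomizing the Phase: A Variance-Free Black-box Reduction from Stochastic Nonconvex Optimization to Static Regret}
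\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{chen2024open} asked whether static regret alone can control the convergence of stochastic nonconvex optimization. For a $\beta$-smooth objective with initial gap $M$ and gradient noise of variance $\sigma^2$, \citet{hu2026} gave a reduction whose guarantee has an additional term $\sigma\sqrt{M\beta/T}$. They proved that this term is necessary when regret is measured against a playable comparator fixed in advance. We remove it for the usual static regret, measured against the best decision in hindsight. Our reduction runs an arbitrary online learner $\cA$ once, on the unit ball of $\RR^{2d}$. It multiplies each block of stochastic gradients by a random complex phase and builds every step from the learner's decisions. The resulting stationarity bound is
\[
O\big(\sqrt{M\beta}\,\EE[\reg_T(\cA)]/T+M\beta/T\big),
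\]
and $\sigma$ is not an input. For any unbiased oracle, the bound holds for the average squared gradient norm, continued linearly above a multiple of $\sqrt{M\beta}$. Under bounded variance and for large $T$, it holds for the ordinary squared gradient norm of the output. For the ordinary average over all iterates, we lower the noise term to $\sigma^2/T$ and prove a matching lower bound for noise-adaptive methods. The results extend to coordinatewise and matrix geometries, where they turn the regret bounds of AdaGrad and one-sided Shampoo into nonconvex rates.
\end{abstract}

\section{Introduction}
Adaptive gradient methods were designed for online convex optimization (OCO), where their advantage over gradient descent is expressed by data-dependent regret bounds \citep{duchi2011,mcmahan2010}. Their main use today is on nonconvex problems. For convex objectives, online-to-batch conversion turns any static regret bound into a convergence rate. For nonconvex objectives, the established conversions either restart the learner many times \citep{agarwal2019} or ask it for shifting, dynamic, or discounted regret \citep{cutkosky2023,chen2024open,ahn2024}. This led \citet{chen2024open} to the following question about $\beta$-smooth objectives with initial gap $M$.

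\begin{center}
\emph{Does every online learner $\cA$ yield, as a black box, a nonconvex optimizer\\ whose squared gradient norm is $O(\sqrt{M\beta}\,\reg_T(\cA)/T)$?}
\end{center}

The strongest answer we know of is due to \citet[Theorem~6.1]{hu2026}. Their learner chooses a $d\times d$ preconditioner for a momentum vector, and they prove
\begin{equation}\label{eq:hs}
\frac1T\sum_{t=1}^T\EE\|\nabla f(x_t)\|_2^2\lesssim\frac{\sigma\sqrt{M\beta}}{\sqrt T}+\frac{\sqrt{M\beta}\,\mathscr R_T(\cA,I_d)}{T}+\frac{M\beta}{T},
\end{equation}
where $\sigma^2$ bounds the variance and $\mathscr R_T(\cA,I_d)$ is the expected regret against the identity matrix. The first term is already the full rate of stochastic gradient descent (SGD), so no nonnegative regret bound can take \eqref{eq:hs} below that rate. They also show that this term cannot be removed if the comparator is fixed before the run and the learner is allowed to play it.

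Their obstruction does not cover the expected regret $\ER$ against the best decision \emph{in hindsight}. For this regret we prove, for every learner and every unbiased oracle,
\begin{equation}\label{eq:intro}
\frac1T\sum_{t=1}^T\EE\,h\big(\|\nabla f(x_t)\|_2\big)\le\frac{640\sqrt{M\beta}\,\ER}{T}+\frac{1280M\beta}{T},\qquad h(\rho)=\min\big\{\rho^2,\,128\sqrt{M\beta}\,\rho\big\}.
\end{equation}
The variance appears in neither the bound nor the algorithm, and it may be infinite. The function $h$ differs from the square only on gradients much larger than the initial one, whose norm is at most $\sqrt{2M\beta}$. For the square itself we obtain three statements.
\begin{itemize}
\item If the range of $f$ is at most $M$, the left side of \eqref{eq:intro} is exactly the average squared gradient norm.
\item Under the assumptions of \eqref{eq:hs}, we output a point $\hat x$ with $\EE\|\nabla f(\hat x)\|_2^2\lesssim(\sqrt{M\beta}\,\ER+3M\beta)/T$, provided $T/\log (2T)$ exceeds a constant multiple of $\sigma^2/(M\beta)$ (Corollary~\ref{cor:output}).
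\item Under the same assumptions, with $\sigma$ known as in \eqref{eq:hs}, we bound the left side of \eqref{eq:hs} with noise term $\sigma^2/T$ in place of $\sigma\sqrt{M\beta/T}$ (Theorem~\ref{thm:main}(ii)). This order is optimal among methods that adapt to the realized noise (Theorem~\ref{thm:lower}).
\end{itemize}
The first two statements answer the question affirmatively, up to the noise-free term $M\beta/T$.

An inequality like \eqref{eq:intro} could be met in an empty way, by running one's own optimizer and sending the learner large, irrelevant losses. Two properties exclude this here. First, the learner does the optimization. Every step is a linear function of its decisions, and the reduction itself uses the samples only to decide when to lengthen its blocks and return to the initial point. In the variant of Section~\ref{sec:blind} it does not even do that. Second, the losses are no harder than the noise. Any learner with an AdaGrad-type bound has regret $O(\sigma\sqrt T+\sqrt{M\beta})$ on them, with the corresponding improvement in anisotropic geometries (Corollary~\ref{cor:adaptive}).

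\section{Related Work}

\paragraph{Online-to-nonconvex conversion.}
\citet{agarwal2019} run a learner afresh on each of a sequence of proximal subproblems. \citet{cutkosky2023} let the learner choose displacements and use shifting regret, while \citet{ahn2024} and \citet{ahn2025} use discounted regret. We borrow two ingredients from this line of work: a proximal term, and the observation that the initial gap limits how much a learner who steers the iterate can gain. The closest work is \citet{hu2026}, whose protocol of a single run with undiscounted linear losses we keep. Their regret and ours refer to different online problems, and their Theorem~8.2 shows that a playable comparator fixed in advance could not give \eqref{eq:intro}.

\paragraph{Online convex optimization.}
Dynamic regret can be rewritten as static regret over a space of comparator sequences or functions \citep{jacobsen2024,jacobsen2025}. The dimension of that space grows with $T$ or is infinite, whereas our decision set does not depend on $T$. Holding a random loss fixed over a block of rounds is a familiar device in lower bounds for learners that rarely switch; see, for example, \citet{altschuler2018}. We use it constructively, to force a learner to move. Our geometries and the matching smoothness condition follow \citet{xie2025}.

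\paragraph{Stochastic nonconvex optimization.}
The SGD rate $\sigma\sqrt{M\beta/T}+M\beta/T$ is due to \citet{ghadimi2013} and is optimal \citep{arjevani2023}. By analyzing AdaGrad directly, \citet{jiang2024} prove gains over SGD for the $\ell_1$ norm of the gradient, and \citet{liu2026} treats heavy-tailed noise. We obtain bounds of these kinds using only the learner's regret guarantee.

\paragraph{Complex convexity.}
The nuclear norm is not strictly convex, but it grows on average when a matrix is perturbed with a uniformly random phase. This is Haagerup's theorem in \citet{davis1984}. Maximal and square-function inequalities for the associated martingales go back to \citet{bourgain1983} and \citet{garling1988}. Lemmas~\ref{lem:phase} and~\ref{lem:martingale} are versions of these known facts, and we prove them in the form we need.

\section{Notations and Paper Structure}
The parameter space $\XX$ is a finite product of matrix spaces $\RR^{d_l\times q_l}$, which we call layers, and $q=\max_lq_l$. We view an element of $\XX$ as a block-diagonal matrix. Allowing complex entries gives $\XX_{\mathbb C}$, a real Euclidean space of twice the dimension with inner product $\inner ab=\re\tr(a^*b)$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for its dual, the nuclear norm. For $P\succeq0$, let $\|a\|_P^2=\tr(aPa^*)$. Every matrix $a$ with the right number of columns satisfies
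\begin{equation}\label{eq:norms}
\|a\|_P^2\le\tr(P)\,\|a\|^2,\qquad\text{and}\qquad\|a\|_*^2\le\tr(P)\,\|a\|_{P^{-1}}^2\ \text{ if }P\succ0.
\end{equation}
For a sequence $a_{1:T}$, put $\Psi(a_{1:T})=\tr\big[(\sum_ta_t^*a_t)^{1/2}\big]$. This is the nuclear norm of the vertically stacked matrices, so $\Psi$ is a norm. Three cases are of main interest.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lllll}
\hline
Geometry & Layers & $\|\cdot\|$ & $\|\cdot\|_*$ & $\Psi(a_{1:T})$\\
\hline
Euclidean & one, of shape $d\times1$ & $\ell_2$ & $\ell_2$ & $(\sum_t\|a_t\|_2^2)^{1/2}$\\
Coordinatewise & $d$, of shape $1\times1$ & $\ell_\infty$ & $\ell_1$ & $\sum_i(\sum_t|a_{t,i}|^2)^{1/2}$\\
Matrix & one, of shape $d\times q$ & spectral & nuclear & $\tr[(\sum_ta_t^*a_t)^{1/2}]$\\
\hline
\end{tabular}
\end{center}
The symbol $\lesssim$ hides universal constants.

Sections~\ref{sec:setup} and~\ref{sec:alg} give the model and the reduction, and Section~\ref{sec:thm} states the main theorem. Section~\ref{sec:blind} treats a variant that never inspects a gradient, and Section~\ref{sec:lower} gives lower bounds. Complete proofs are in the appendices.

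\section{Problem Setup}\label{sec:setup}
We seek an approximate stationary point of a differentiable function $f:\XX\to\RR$, starting from $x_1$. The matrices $L$ and $\Sigma$ below are real, symmetric and block diagonal, with blocks of size $q_l\times q_l$.

\begin{assumption}\label{ass:f}
For some $M>0$ and $L\succ0$, we have $f(x_1)-\inf f\le M$ and $\|\nabla f(x)-\nabla f(y)\|_{L^{-1}}\le\|x-y\|_L$ for all $x,y$. We set $\beta=\tr L$ and $G=\sqrt{M\beta}$.
\end{assumption}

\begin{assumption}\label{ass:unbiased}
Queried at $x$, the oracle $\cO$ returns an integrable $s\in\XX$ with $\EE[s\mid\cH]=\nabla f(x)$, where $\cH$ is the history up to and including the choice of $x$. We call $\xi=s-\nabla f(x)$ the noise.
\end{assumption}

The next assumption is used only where we say so.

\begin{assumption}\label{ass:variance}
For some $\Sigma\succeq0$, every query satisfies $\EE[\xi^\top\xi\mid\cH]\preceq\Sigma^2$. We set $\sigma=\tr\Sigma$.
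\end{assumption}

In the Euclidean geometry, $L=\beta$ and $\Sigma=\sigma$ are scalars, and the three assumptions are exactly those of \citet{hu2026}.

The learner $\cA$ plays on the unit ball $\cK=\{u\in\XX_{\mathbb C}:\|u\|\le1\}$. In the Euclidean geometry this is the unit ball of $\RR^{2d}$, and the learner need not know about the complex structure. In round $t$ it chooses $u_t\in\cK$ as a function of $c_1,\dots,c_{t-1}$ and of a random seed drawn at the start. It then receives the linear loss $\inner{c_t}{\cdot}$. Its static regret and expected regret are
\begin{equation}\label{eq:regret}
\reg_T(\cA)=\sum_{t=1}^T\inner{c_t}{u_t}-\min_{u\in\cK}\sum_{t=1}^T\inner{c_t}{u}=\sum_{t=1}^T\inner{c_t}{u_t}+\Big\|\sum_{t=1}^Tc_t\Big\|_*,\qquad\ER=\EE[\reg_T(\cA)].
\end{equation}
Thus $\ER$ refers to the losses actually generated and to the single time $T$. Any worst-case regret bound may be substituted for it. As in Protocol~1 of \citet{hu2026}, $c_t$ may depend on $u_t$. This does not affect regret bounds that hold for every loss sequence, such as those of gradient descent and AdaGrad.

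\section{Algorithm}\label{sec:alg}
Algorithm~\ref{alg:main} groups the rounds into blocks. During block $k$, the query point $y_k$, a phase $\zeta_k$, and an anchor $w_k\in\cK$ stay fixed. Except after a reset, the anchor is the learner's average decision in the previous block.

\begin{algorithm}[ht]
\caption{Online-to-Nonconvex Conversion via Random Phases}\label{alg:main}
\begin{algorithmic}[1]
\Require Learner $\cA$ on $\cK$, oracle $\cO$, point $x_1$, parameters $M,L$, horizon $T$, integer $n_1\ge1$.
\State Set $\eta=\sqrt{M/\beta}$, $y_1=x_1$, $w_1=0$, $Z_0=0$.
\For{$k=1,2,\dots$ until $T$ rounds have been used}
\State Let $I_k$ be the next $m_k=\min\{n_k,\text{ number of rounds left}\}$ rounds.
\State For each $t\in I_k$, set $x_t=y_k$ and draw $s_t\sim\cO(x_t)$.
\State Draw $\zeta_k$ uniformly from the complex unit circle, independently of everything so far.
\For{$t\in I_k$ in order}
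\State Receive $u_t$ from $\cA$ and send it $c_t=\zeta_ks_t+2\eta\,(u_t-w_k)L$.
\EndFor
\State Set $\delta_k=\frac1{n_k}\sum_{t\in I_k}(u_t-w_k)$ and $Z_k=Z_{k-1}+\zeta_k\sum_{t\in I_k}s_t$.
\If{$\|Z_k\|_*\le64Gn_k$}
\State \emph{Step:} $y_{k+1}=y_k+\eta\re(\bar\zeta_k\delta_k)$, $\ w_{k+1}=w_k+\delta_k$, $\ n_{k+1}=n_k$.
\Else
\State \emph{Reset:} $y_{k+1}=x_1$, $\ w_{k+1}=0$, $\ n_{k+1}=\min\{2^jn_k:j\ge1,\ \|Z_k\|_*\le64G\,2^jn_k\}$.
\EndIf
\EndFor
\State Output $x_1,\dots,x_T$.
\end{algorithmic}
\end{algorithm}

There is one oracle call per round, and the learner is never restarted. We draw the samples before the phase only because Assumption~\ref{ass:unbiased} lets the noise depend on the whole history. If the law of a sample depends only on its query point, the phase can be drawn first and no samples need to be stored.

The design addresses the following difficulty. Static regret asks the learner to compete only with the sum of all losses, while nonconvex optimization needs it to react to the current gradient. Gradients from different parts of the trajectory may cancel in that sum.

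\paragraph{The phases prevent cancellation.}
After rotation, $K$ blocks of length $n$ with gradient norm $\varepsilon$ add up to a vector of norm at least about $n\varepsilon\sqrt K$. The best decision in hindsight gains that much. A decision made before $\zeta_k$ was drawn gains nothing on average from the gradients of block $k$. To have small regret, the learner must therefore move within each block against the rotated gradient. We undo the rotation and apply the movement to the iterate.

\paragraph{The anchor pays for curvature.}
The learner might also move in useless directions. The term $2\eta(u_t-w_k)L$ charges it for all movement, and the charge covers the second-order error in the descent lemma. These terms telescope in $\sum_tc_t$, so they cost the comparator little.

\paragraph{The block length tunes itself.}
The right block length is of order $\ER/G$. The quantity $\|Z_k\|_*$ serves as an observable proxy for the regret, so the doubling rule needs no noise parameter.

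\section{Theoretical Guarantee}\label{sec:thm}
Recall that $h(\rho)=\min\{\rho^2,128G\rho\}$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:f} and~\ref{ass:unbiased} hold, and run Algorithm~\ref{alg:main} with any learner $\cA$ and any $T,n_1\ge1$.
\begin{itemize}
\item[(i)] We have
\[
\frac1T\sum_{t=1}^T\EE\,h\big(\|\nabla f(x_t)\|_*\big)\le\frac{640\sqrt{M\beta}\,\ER}{T}+\frac{1280\,n_1M\beta}{T}.
\]
If $\sup f-\inf f\le M$, or more generally if $\|\nabla f\|_*\le128G$ everywhere, the left side equals $\frac1T\sum_t\EE\|\nabla f(x_t)\|_*^2$.
\item[(ii)] If Assumption~\ref{ass:variance} also holds and $n_1\ge\sigma^2/(M\beta)$, then $\frac1T\sum_t\EE\|\nabla f(x_t)\|_*^2$ is at most $1.1$ times the left side in (i). For the least such $n_1$,
\[
\frac1T\sum_{t=1}^T\EE\|\nabla f(x_t)\|_*^2\le\frac{704\sqrt{M\beta}\,\ER}{T}+\frac{1408\,(M\beta+\sigma^2)}{T}.
\]
\end{itemize}
\end{theorem}

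Part (i) with $n_1=1$ is \eqref{eq:intro}. We have not optimized the constants.

If one output point is enough, a final test in the spirit of \citet{ghadimi2013} removes both $h$ and the term $\sigma^2/T$. Run Algorithm~\ref{alg:main} with $n_1=1$ and draw $\tau$ uniformly from $\{1,\dots,T\}$. At $x_\tau$, draw $J=\lceil\log_2(2T)\rceil$ groups of $\lfloor T/J\rfloor$ further samples. Let $\hat x=x_\tau$ if at least half of the group means have $\|\cdot\|_*$-norm at most $2G$, and let $\hat x=x_1$ otherwise. The procedure makes at most $2T$ queries and does not use $\sigma$.

\begin{corollary}\label{cor:output}
Under Assumptions~\ref{ass:f}--\ref{ass:variance}, if $\lfloor T/J\rfloor\ge16\sigma^2/(M\beta)$, then for every learner $\cA$,
\[
\EE\|\nabla f(\hat x)\|_*^2\le\frac{1280\sqrt{M\beta}\,\ER}{T}+\frac{2561M\beta}{T}.
\]
\end{corollary}

We next show that standard learners have small regret on our losses. For $C\ge1$, call $\cA$ \emph{$C$-adaptive} if $\reg_T(\cA)\le C\,\Psi(c_{1:T})$ on every run. AdaGrad-Norm, diagonal AdaGrad, and one-sided Shampoo are $2\sqrt2$-adaptive in the three geometries of our table (Lemma~\ref{lem:adagrad}).

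\begin{corollary}\label{cor:adaptive}
Let Assumptions~\ref{ass:f} and~\ref{ass:unbiased} hold, let $\cA$ be $C$-adaptive, and let $n_1\ge256C^2q$ divide $T$. Then
\[
\ER\le2C\,\EE\Psi(\xi_{1:T})+3n_1G,
\]
and consequently
\[
\frac1T\sum_{t=1}^T\EE\,h\big(\|\nabla f(x_t)\|_*\big)\le\frac{1280\,C\sqrt{M\beta}\;\EE\Psi(\xi_{1:T})}{T}+\frac{3200\,n_1M\beta}{T}.
\]
Under Assumption~\ref{ass:variance}, $\EE\Psi(\xi_{1:T})\le\sigma\sqrt T$.
\end{corollary}

Only the noise remains inside $\Psi$; the true gradients and the anchor terms have been absorbed. We note three consequences, for constant $C$ and $T$ a multiple of $n_1$.

\paragraph{Euclidean geometry.}
Take the least $n_1$ allowed by both Corollary~\ref{cor:adaptive} and Theorem~\ref{thm:main}(ii). Since $T\ge n_1$ implies $\sigma^2/T\le\sigma G/\sqrt T$, the average squared gradient norm is $O(\sigma\sqrt{M\beta/T}+M\beta/T)$, which is optimal. The corresponding result for online gradient descent in \citet[Corollary~6.2]{hu2026} assumes that the samples are almost surely bounded by some $S$, and it has an extra term of order $\sqrt d\,S^2/\sqrt T$ for the class $0\preceq U\preceq I_d$.

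\paragraph{Anisotropic noise.}
Let $f$ be $\beta_2$-smooth in $\ell_2$, and let coordinate $i$ of the noise have variance at most $\sigma_i^2$. The coordinatewise geometry with $L=\beta_2I_d$ bounds the average of $\|\nabla f(x_t)\|_1^2$ with leading term $\sqrt{dM\beta_2/T}\,\sum_i\sigma_i$. The Euclidean SGD bound gives $d\sqrt{M\beta_2/T}\,(\sum_i\sigma_i^2)^{1/2}$ for the same quantity. The first expression is never larger, and it is smaller by up to $\sqrt d$. A gain of this size motivated the question of \citet{chen2024open}.

\paragraph{Heavy tails.}
If $\EE|\xi_{t,i}|^p\le\sigma_i^p$ for some $p\in(1,2]$, then $\EE\Psi(\xi_{1:T})\le T^{1/p}\sum_i\sigma_i$ in the coordinatewise geometry. Since $\rho\le\sqrt{h(\rho)}+h(\rho)/(128G)$, the average of $\EE\|\nabla f(x_t)\|_1$ is $O(T^{-(p-1)/(2p)})$, without knowledge of $p$. This exponent is known for normalized SGD \citep{hubler2025}. For unmodified AdaGrad, which unlike our reduction uses neither $M$ nor $L$, \citet{liu2026} proves the rate $\tilde O(T^{-(3p-4)/(4p)})$ when $p>4/3$.

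\paragraph{Proof sketch of Theorem~\ref{thm:main}.}
Let $K$ be the number of blocks. Between two resets, whatever the learner gains from the gradient terms appears as a decrease of $f$, up to a curvature error that the anchor terms cover. That decrease is at most $M$. Summing over the geometrically increasing block lengths gives
\[
\ER\ge\EE\|Z_K\|_*-O(G\,\EE n_K).
\]
The doubling rule bounds $Gn_K$ by $Gn_1$ plus a small multiple of $\max_k\|Z_k\|_*$. Because the phases are uniform on the circle, $\|Z_k\|_*^{1/2}$ is a submartingale, and so $\EE\max_k\|Z_k\|_*\le4\EE\|Z_K\|_*$. This is one reason for using complex phases: a walk with real signs can be stopped on its return to zero and obeys no such inequality. We obtain $\EE\|Z_K\|_*\le2\ER+4Gn_1$.

In the other direction, $\|Z_{k-1}\|_*\le64Gn_k$, so complex convexity shows that a full block raises the expected norm of $Z$ by at least $n_kh(\|\nabla f(y_k)\|_*)/(256G)$. Summing over blocks gives (i). For (ii), once $n_k\ge\sigma^2/G^2$, a very large gradient is likely to trigger a reset, and such gradients contribute little. The full proof is in Appendix~\ref{app:main}.

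\section{From Static Regret to Stationarity without Inspecting Gradients}\label{sec:blind}
Algorithm~\ref{alg:main} reads the samples only through the test on $\|Z_k\|_*$. In the \emph{fixed-length variant}, we delete the test and always take the step, so that $n_k=n$ for all $k$. The trajectory is then a function of the phases and the learner's decisions alone. All information about $f$ reaches the iterates through the learner.

\begin{theorem}\label{thm:blind}
Let Assumptions~\ref{ass:f} and~\ref{ass:unbiased} hold, and let $n$ divide $T$. For every learner, the fixed-length variant satisfies
\[
\EE\bigg[\Big(\frac1T\sum_{t=1}^T\|\nabla f(x_t)\|_*^2\Big)^{1/2}\bigg]\le\frac{4\big(\ER+2n\sqrt{M\beta}\big)}{\sqrt{nT}}.
\]
If $\ER\le R$ for some $R>0$ and $n=\lceil R/\sqrt{M\beta}\rceil$, the square of the left side is at most $144(\sqrt{M\beta}\,R+M\beta)/T$.
\end{theorem}

No truncation appears here. In exchange, the block length is tuned to a regret bound, and the square root is inside the expectation.

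\section{Lower Bounds: The Remaining Noise Term Is Necessary for the Full Trajectory}\label{sec:lower}
Theorem~\ref{thm:main} either truncates the square, or restricts $f$, or pays $\sigma^2/T$. We show that some such concession is forced for any method that, as in Corollary~\ref{cor:adaptive}, adapts to the realized noise.

\begin{theorem}\label{thm:lower}
Fix $M,\beta,\sigma>0$, $T\ge1$, and $\alpha\ge1$. Consider a randomized method on $\XX=\RR$ that may know these numbers and queries $\cO$ at $x_1,\dots,x_T$. Suppose that on every instance satisfying Assumptions~\ref{ass:f}--\ref{ass:variance},
\begin{equation}\label{eq:lower}
\frac1T\sum_{t=1}^T\EE f'(x_t)^2\le\frac{\alpha\sqrt{M\beta}\;\EE\Psi(\xi_{1:T})}{T}+\frac{\Gamma}{T}.
\end{equation}
Then $\Gamma\ge2^{-27}\alpha^{-4}\min\{\sigma^2,TM\beta\}$.
\end{theorem}

Theorem~\ref{thm:main}(ii) and Corollary~\ref{cor:adaptive} give \eqref{eq:lower} with $\alpha=O(1)$ and $\Gamma=O(M\beta+\sigma^2)$, so the dependence on $\sigma$ is sharp. In particular, take any conversion with one query per round on whose losses some learner has regret $O(\EE\Psi(\xi_{1:T})+G)$. Such a conversion cannot bound the untruncated average over its query points by $O((G\ER+G^2)/T)$ on all instances.

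The coefficient $\sqrt{M\beta}$ of the regret is also of the right order. \citet[Lemma~D.1]{hu2026}, building on \citet{arjevani2023}, prove the following for $T\ge16\max\{M\beta/\sigma^2,\sigma^2/(M\beta)\}$. In a suitable dimension, every method has a Euclidean instance with $\|\nabla f\|_2\le G$ on which each of its first $T$ query points satisfies $\EE\|\nabla f(x_t)\|_2^2\ge3\cdot2^{-18}\sigma G/\sqrt T$. For AdaGrad-Norm with $n_1=2048$ dividing $T$, Corollary~\ref{cor:adaptive} gives $\ER\lesssim\sigma\sqrt T$ in this range. The two sides of Theorem~\ref{thm:main}(i) then agree up to a universal constant on that instance.

\section{Discussion}
One run of a static-regret learner suffices for smooth stochastic nonconvex optimization, with the noise entering only through the regret. This is consistent with the impossibility result of \citet{hu2026}. Their argument uses the learner that always plays the comparator. Our comparator depends on phases that have not yet been drawn, so no learner can play it from the start.

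The reduction needs $M$ and the smoothness matrix $L$, and its constants are large. We make no claim about its practical performance. It also uses smoothness to keep the query point fixed during a block, so it does not cover the nonsmooth setting that Hu and Simchi-Levi also treat. A variance-free reduction of this kind for Goldstein stationarity remains open.

\appendix

\section{Mathematical Tools}

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{ass:f}, for all $x,y\in\XX$:
\begin{itemize}
\item[(a)] $f(y)\le f(x)+\inner{\nabla f(x)}{y-x}+\frac12\|y-x\|_L^2$;
\item[(b)] $\|\nabla f(x)-\nabla f(y)\|_*\le\beta\|x-y\|$;
\item[(c)] $\|\nabla f(x)\|_*^2\le2\beta(f(x)-\inf f)$, and in particular $\|\nabla f(x_1)\|_*^2\le2G^2$.
\end{itemize}
Under Assumptions~\ref{ass:unbiased} and~\ref{ass:variance}, the noises of $m$ consecutive queries satisfy, conditionally on the earlier history:
\begin{itemize}
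\item[(d)] $\EE\|\xi_1+\dots+\xi_m\|_*^2\le m\sigma^2$ and $\EE\Psi(\xi_{1:m})^2\le m\sigma^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows by integrating the gradient along the segment, and (b) follows from \eqref{eq:norms}. For (c), put $y=x-\nabla f(x)L^{-1}$ in (a) and use \eqref{eq:norms}. For (d), we may assume $\Sigma\succ0$ by a limiting argument. Let $a$ be either the sum or the vertical stack of the noises. In both cases $\EE[a^\top a]\preceq m\Sigma^2$, because the cross terms in the sum have mean zero. By \eqref{eq:norms}, $\EE\|a\|_*^2\le\sigma\tr(\Sigma^{-1}\EE[a^\top a])\le m\sigma^2$.
\end{proof}

\begin{lemma}[Complex convexity]\label{lem:phase}
Let $x,y$ be complex matrices of the same shape, and let $\zeta$ be uniform on the unit circle. Then
\begin{itemize}
\item[(a)] $\EE\|x+\zeta y\|_*^{1/2}\ge\|x\|_*^{1/2}$;
\item[(b)] $\EE\|x+\zeta y\|_*\ge(1-r^2)\|x\|_*+r\|y\|_*$ for every $r\in[0,1]$.
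\end{itemize}
\end{lemma}
\begin{proof}
Pad the matrices with zeros to make them square. The polar decomposition gives unitary matrices $a,b$ with $\tr(a^*x)=\|x\|_*$ and $\tr(b^*y)=\|y\|_*$.

For (a), we have $\|x+\zeta y\|_*\ge|\tr(a^*x)+\zeta\tr(a^*y)|$. The square root of the modulus of a holomorphic function is subharmonic, so its mean over the circle is at least its value at $0$.

For (b), it suffices to treat $r<1$. The map $\phi(z)=(r+z)/(1+rz)=r+(1-r^2)z+\cdots$ preserves the unit circle, and its power series converges absolutely there. Hence
\[
U(\zeta)=b\,\phi(\zeta b^*a)=rb+(1-r^2)\zeta a+\sum_{j\ge2}\zeta^jU_j
\]
is unitary, where the matrices $U_j$ do not depend on $\zeta$. Now $\|x+\zeta y\|_*=\|y+\bar\zeta x\|_*$, and $\bar\zeta$ is also uniform. Since $\EE\zeta^j=0$ for $j\ne0$,
\[
\EE\|x+\zeta y\|_*=\EE\|y+\zeta x\|_*\ge\EE\inner{U(\zeta)}{y+\zeta x}=r\|y\|_*+(1-r^2)\|x\|_*.\qedhere
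\]
\end{proof}

The next lemma is the standard AdaGrad analysis \citep{duchi2011,mcmahan2010,xie2025}. We include it to confirm that it applies over $\XX_{\mathbb C}$.

\begin{lemma}\label{lem:adagrad}
Let $u_1=0$, $P_t=(\sum_{j\le t}c_j^*c_j)^{1/2}$, and $u_{t+1}\in\arg\min_{u\in\cK}\{\sqrt2\inner{c_t}{u}+\frac12\|u-u_t\|_{P_t}^2\}$. This learner is $2\sqrt2$-adaptive.
\end{lemma}
\begin{proof}
Let $P_t^\dagger$ be the pseudoinverse, so that $c_t=c_tP_t^\dagger P_t$. The optimality condition and Young's inequality give, for $u\in\cK$,
\[
\sqrt2\inner{c_t}{u_t-u}\le\tfrac12\|u_t-u\|_{P_t}^2-\tfrac12\|u_{t+1}-u\|_{P_t}^2+\|c_t\|_{P_t^\dagger}^2.
\]
Since $P_t\succeq P_{t-1}$ and $\|u_t-u\|\le2$, the first two terms sum over $t$ to at most $2\tr P_T$, by \eqref{eq:norms}. Expanding $\tr[(P_t-P_{t-1})P_t^\dagger(P_t-P_{t-1})]\ge0$ shows that $\|c_t\|_{P_t^\dagger}^2=\tr[P_t^\dagger(P_t^2-P_{t-1}^2)]\le2\tr(P_t-P_{t-1})$. Hence $\sqrt2\,\reg_T\le4\tr P_T=4\Psi(c_{1:T})$.
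\end{proof}

\section{Proofs in Section~\ref{sec:thm}}\label{app:main}
Let $K\le T$ be the number of blocks, and write
\[
g_k=\nabla f(y_k),\quad\rho_k=\|g_k\|_*,\quad B_k=\sum_{t\in I_k}s_t,\quad Q_k=\sum_{t\in I_k}\|u_t-w_k\|_L^2,\quad Q=\sum_{k=1}^KQ_k,\quad Z^\star=\max_{k\le K}\|Z_k\|_*.
\]
For $K<k\le T$, block $k$ is empty and $Z_k=Z_K$. An \emph{epoch} is a maximal run of blocks $k\le K$ with the same value of $n_k$. Each epoch starts with $y_k=x_1$ and $w_k=0$. We denote the block length of epoch $e$ by $n(e)$ and set $N=\sum_en(e)$.

Let $\cF_k$ be the history through block $k$, including the learner's seed. The quantities $I_k,n_k,y_k,w_k$ and the events $\{K=k\}$ and $\{K>k\}$ are $\cF_{k-1}$-measurable. Given $\cF_{k-1}$, the phase $\zeta_k$ is uniform and independent of all the samples in block $k$. Every anchor lies in $\cK$ by convexity, so $\|\delta_k\|\le2$. The iterates and true gradients are therefore bounded for fixed $T$, and all expectations below are finite. Finally, $M/\eta=\eta\beta=G$.

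The first two lemmas hold both for Algorithm~\ref{alg:main} and for its fixed-length variant.

\begin{lemma}[Regret controls the rotated sum]\label{lem:regret}
Every learner satisfies
\[
\ER\ge\EE\|Z_K\|_*+\frac\eta2\,\EE Q-2G\,\EE N.
\]
\end{lemma}
\begin{proof}
Put $y_k^+=y_k+\eta\re(\bar\zeta_k\delta_k)$ and $w_k^+=w_k+\delta_k$. These equal $y_{k+1}$ and $w_{k+1}$ unless block $k$ ends an epoch.

We first bound the learner's loss from below. For $t\in I_k$, the decision $u_t$ is determined by $\cF_{k-1}$, $\zeta_k$, and the samples before $s_t$. Given these, $s_t$ has mean $g_k$, because $\zeta_k$ is independent of the samples. Also $\EE[\inner{\zeta_kg_k}{w_k}\mid\cF_{k-1}]=0$. Hence
\[
\EE\Big[\sum_{t\in I_k}\inner{\zeta_ks_t}{u_t}\Bigm|\cF_{k-1}\Big]=\EE\Big[\sum_{t\in I_k}\inner{\zeta_kg_k}{u_t-w_k}\Bigm|\cF_{k-1}\Big]=\EE\big[n_k\inner{g_k}{\re(\bar\zeta_k\delta_k)}\bigm|\cF_{k-1}\big].
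\]
Since $L$ is real, $\|\re(\bar\zeta_k\delta_k)\|_L\le\|\delta_k\|_L$. Lemma~\ref{lem:basic}(a) therefore gives
\[
n_k\inner{g_k}{\re(\bar\zeta_k\delta_k)}\ge\frac{n_k}{\eta}\big(f(y_k^+)-f(y_k)\big)-\frac{\eta n_k}{2}\|\delta_k\|_L^2.
\]
The anchor terms contribute exactly
\[
2\eta\sum_{t\in I_k}\inner{(u_t-w_k)L}{u_t}=2\eta Q_k+2\eta n_k\inner{\delta_kL}{w_k}=2\eta Q_k+\eta n_k\big(\|w_k^+\|_L^2-\|w_k\|_L^2-\|\delta_k\|_L^2\big).
\]
By the Cauchy--Schwarz inequality and $m_k\le n_k$, we have $n_k\|\delta_k\|_L^2\le Q_k$. Combining the three displays,
\[
\EE\sum_{t=1}^T\inner{c_t}{u_t}\ge\EE\sum_{k=1}^K\Big[\frac{n_k}{\eta}\big(f(y_k^+)-f(y_k)\big)+\eta n_k\big(\|w_k^+\|_L^2-\|w_k\|_L^2\big)+\frac\eta2Q_k\Big].
\]
The sum telescopes within each epoch. Let $w(e)$ be the value of $w_k^+$ in the last block of epoch $e$. Since $f\ge f(x_1)-M$ everywhere,
\begin{equation}\label{eq:learner}
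\EE\sum_{t=1}^T\inner{c_t}{u_t}\ge\EE\Big[-GN+\eta\sum_en(e)\|w(e)\|_L^2+\frac\eta2Q\Big].
\end{equation}

We now turn to the comparator. The increments $\delta_k$ in epoch $e$ sum to $w(e)$, so $\sum_tc_t=Z_K+2\eta\sum_en(e)w(e)L$. Choose $v\in\cK$ with $\inner{Z_K}{v}=\|Z_K\|_*$. We have $2\inner{w(e)L}{v}\ge-\|w(e)\|_L^2-\|v\|_L^2$ and $\|v\|_L^2\le\beta$. Thus, on every run,
\begin{equation}\label{eq:comparator}
\Big\|\sum_{t=1}^Tc_t\Big\|_*\ge\sum_{t=1}^T\inner{c_t}{v}\ge\|Z_K\|_*-\eta\sum_en(e)\|w(e)\|_L^2-GN.
\end{equation}
By \eqref{eq:regret}, adding \eqref{eq:learner} and the expectation of \eqref{eq:comparator} proves the lemma.
\end{proof}

\begin{lemma}[The rotated sum controls the gradients]\label{lem:martingale}
The following hold.
\begin{itemize}
\item[(a)] $\EE Z^\star\le4\EE\|Z_K\|_*$.
\item[(b)] For any random variables $r_k\in[0,1]$, not necessarily adapted,
\[
\EE\sum_{k=1}^K\big(r_km_k\rho_k-r_k^2\|Z_{k-1}\|_*\big)\le\EE\|Z_K\|_*.
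\]
\item[(c)] $\EE\|Z_{K-1}\|_*\le\EE\|Z_K\|_*$.
\item[(d)] $\EE\big(\sum_{k\le K}m_k^2\rho_k^2\big)^{1/2}\le4\EE\|Z_K\|_*$.
\end{itemize}
They remain true when $Z_k$ and $g_k$ are replaced by their components in any one layer.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:phase}(a) conditionally on $\cF_{k-1}$ and $B_k$. It shows that $(\|Z_k\|_*^{1/2})_{k\le T}$ is a nonnegative submartingale. Doob's $L^2$ inequality gives (a).

Let $D_k=\EE[\|Z_k\|_*\mid\cF_{k-1}]-\|Z_{k-1}\|_*$. Then $D_k=0$ for $k>K$, and $\EE\sum_kD_k=\EE\|Z_K\|_*$. Since $\EE[B_k\mid\cF_{k-1},\zeta_k]=m_kg_k$, Jensen's inequality and Lemma~\ref{lem:phase}(b) give, almost surely on $\{k\le K\}$,
\[
D_k\ge\EE_\zeta\|Z_{k-1}+\zeta m_kg_k\|_*-\|Z_{k-1}\|_*\ge\max_{0\le r\le1}\big(rm_k\rho_k-r^2\|Z_{k-1}\|_*\big)\ge0.
\]
The bound holds for all $r$ at once, so we may substitute $r_k$. This proves (b). Since $\{K=k\}\in\cF_{k-1}$, we have $\EE[\|Z_K\|_*-\|Z_{K-1}\|_*]=\sum_k\EE[\mathbf 1_{\{K=k\}}D_k]\ge0$, which is (c).

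For (d), let $V=(\sum_km_k^2\rho_k^2)^{1/2}$ and take $r_k=m_k\rho_k/(2V)$, with $r_k=0$ if $V=0$. Part (b) gives $\EE[V/2-Z^\star/4]\le\EE\|Z_K\|_*$, and (a) finishes the proof.

The argument used only the recursion $Z_k=Z_{k-1}+\zeta_kB_k$, the independence of $\zeta_k$, and the conditional mean of $B_k$. It therefore applies to each layer.
\end{proof}

\begin{lemma}[The doubling rule]\label{lem:doubling}
Algorithm~\ref{alg:main} satisfies $\|Z_{k-1}\|_*\le64Gn_k$ for all $k\le K$, and
\[
\frac12\EE\|Z_K\|_*+\frac\eta2\EE Q\le\ER+2Gn_1.
\]
\end{lemma}
\begin{proof}
The first claim holds initially and after both branches of the test. If there is only one epoch, then $N=n_1$. Otherwise $n_K$ was chosen at a reset after some block $j<K$, and its minimality gives $\|Z_j\|_*>32Gn_K$. The block length at least doubles between epochs, so $N\le2n_K\le Z^\star/(16G)$. In both cases $2GN\le2Gn_1+Z^\star/8$. By Lemma~\ref{lem:martingale}(a), $2G\,\EE N\le2Gn_1+\frac12\EE\|Z_K\|_*$. Substitute this into Lemma~\ref{lem:regret}.
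\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S_h=\sum_t\EE h(\|\nabla f(x_t)\|_*)=\EE\sum_{k\le K}m_kh(\rho_k)$.

\emph{Part (i).} For $k<K$ we have $m_k=n_k$, and we take $r_k=\min\{1,\rho_k/(128G)\}$. By Lemma~\ref{lem:doubling}, $r_k\|Z_{k-1}\|_*\le m_k\rho_k/2$. Hence
\[
r_km_k\rho_k-r_k^2\|Z_{k-1}\|_*\ge\frac{r_km_k\rho_k}{2}=\frac{m_kh(\rho_k)}{256G}.
\]
The last block may be incomplete. There we take $r_K=1/2$ and use $h(\rho)\le128G\rho$ to get
\[
r_Km_K\rho_K-r_K^2\|Z_{K-1}\|_*\ge\frac{m_Kh(\rho_K)}{256G}-\frac14\|Z_{K-1}\|_*.
\]
Lemma~\ref{lem:martingale}(b) and (c) now give $S_h\le256G\cdot\frac54\EE\|Z_K\|_*$. By Lemma~\ref{lem:doubling},
\[
S_h\le640G\big(\ER+2Gn_1\big),
\]
which is the stated inequality. If the range of $f$ is at most $M$, then $\|\nabla f\|_*\le\sqrt2G$ everywhere by Lemma~\ref{lem:basic}(c). This proves the last sentence of (i).

\emph{Part (ii).} If $\rho_k\le138G$, then $\rho_k^2\le\frac{138}{128}h(\rho_k)$. Suppose instead that $\rho_k>138G$. By Lemma~\ref{lem:basic}(c), block $k$ does not start an epoch, so block $j=k-1$ ended with a step. It follows that
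\[
m_k\le n_j=m_j,\qquad\|B_j\|_*\le\|Z_j\|_*+\|Z_{j-1}\|_*\le128Gn_j.
\]
Moreover $\|y_k-y_j\|\le2\eta$, so Lemma~\ref{lem:basic}(b) gives $\rho_k\le\rho_j+2G$ and hence $\rho_j>136G$. Therefore
\begin{equation}\label{eq:large}
\sum_{k\le K}m_k\rho_k^2\,\mathbf 1_{\{\rho_k>138G\}}\le\sum_{j<K}m_j(\rho_j+2G)^2\,\mathbf 1_{\{\rho_j>136G\}}\,\mathbf 1_{\{\|B_j\|_*\le128Gn_j\}}.
\end{equation}
The event $\{j<K,\ \rho_j>136G\}$ belongs to $\cF_{j-1}$. On this event, $\|B_j\|_*\le128Gn_j$ forces $\|B_j-n_jg_j\|_*\ge n_j(\rho_j-128G)$. By Lemma~\ref{lem:basic}(d), Markov's inequality, and $n_j\ge\sigma^2/G^2$,
\[
\PP\big(\|B_j\|_*\le128Gn_j\bigm|\cF_{j-1}\big)\le\frac{\sigma^2}{n_j(\rho_j-128G)^2}\le\frac{G^2}{(\rho_j-128G)^2}.
\]
For $\rho_j>136G$ we have $(\rho_j+2G)/(\rho_j-128G)\le138/8$ and $h(\rho_j)\ge17408G^2$. So the conditional mean of the $j$th term on the right of \eqref{eq:large} is at most $300G^2m_j\le m_jh(\rho_j)/50$ on this event, and it is zero elsewhere. Altogether,
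\[
\sum_{t=1}^T\EE\|\nabla f(x_t)\|_*^2\le\Big(\frac{138}{128}+\frac1{50}\Big)S_h\le1.1\,S_h.
\]
The least admissible $n_1$ satisfies $n_1G^2\le G^2+\sigma^2$, which gives the final bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:output}]
Condition on the run and on $\tau$, and let $\rho=\|\nabla f(x_\tau)\|_*$. Say that a group passes if its mean has norm at most $2G$. By Lemma~\ref{lem:basic}(d), each group mean estimates $\nabla f(x_\tau)$ with mean squared error at most $G^2/16$, conditionally on the earlier groups. Recall that $\|\nabla f(x_1)\|_*^2\le2G^2$. We bound the conditional mean of $\|\nabla f(\hat x)\|_*^2$ in three cases.

If $\rho\le G$, each group fails with conditional probability at most $1/16$. By a union bound over sets of groups, $x_\tau$ is rejected with probability at most $2^J16^{-J/2}\le1/(2T)$. The conditional mean is at most $\rho^2+G^2/T$.

If $G<\rho\le4G$, it is at most $\max\{\rho^2,2G^2\}\le2h(\rho)$.

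If $\rho>4G$, a group passes only if its error is at least $\rho/2$, which has probability at most $G^2/(4\rho^2)$. By Markov's inequality, $x_\tau$ is accepted with probability at most $G^2/(2\rho^2)$. The conditional mean is at most $G^2/2+2G^2\le h(\rho)$.

Thus $\EE\|\nabla f(\hat x)\|_*^2\le2\EE h(\rho)+G^2/T$. Apply Theorem~\ref{thm:main}(i) with $n_1=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adaptive}]
For $t\in I_k$, write $c_t=\zeta_k\xi_t+\zeta_kg_k+2\eta(u_t-w_k)L$. The norm $\Psi$ is unchanged when the terms of a sequence are multiplied by phases. Applying \eqref{eq:norms} with $P=L$ to the stacked anchor terms, we get
\[
\Psi(c_{1:T})\le\Psi(\xi_{1:T})+\Psi\big((\nabla f(x_t))_{t\le T}\big)+2\eta\sqrt{\beta Q}.
\]
Since $n_1$ divides $T$ and every $n_k$, we have $m_k\ge n_1$ for all $k\le K$. Let $g_{k,l}$ be the component of $g_k$ in layer $l$. Using $\tr(P^{1/2})\le\sqrt{q\tr P}$ in each layer, and the fact that the Frobenius norm is at most the nuclear norm,
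\[
\Psi\big((\nabla f(x_t))_{t\le T}\big)\le\sqrt q\sum_l\Big(\sum_km_k\|g_{k,l}\|_*^2\Big)^{1/2}\le\sqrt{\frac q{n_1}}\sum_l\Big(\sum_km_k^2\|g_{k,l}\|_*^2\Big)^{1/2}.
\]
The nuclear norm is additive over layers. By Lemma~\ref{lem:martingale}(d) in each layer, the expectation of the right side is at most $4\sqrt{q/n_1}\,\EE\|Z_K\|_*\le\EE\|Z_K\|_*/(4C)$. Also $2C\eta\sqrt{\beta Q}\le\frac\eta4Q+4C^2G$. Since $\cA$ is $C$-adaptive, Lemma~\ref{lem:doubling} yields
\begin{align*}
\ER&\le C\,\EE\Psi(\xi_{1:T})+4C^2G+\frac14\EE\|Z_K\|_*+\frac\eta4\EE Q\\
&\le C\,\EE\Psi(\xi_{1:T})+4C^2G+\frac12\ER+Gn_1.
\end{align*}
Rearranging and using $8C^2\le n_1$ proves the regret bound. The stationarity bound follows from Theorem~\ref{thm:main}(i), and the last claim follows from Lemma~\ref{lem:basic}(d).
\end{proof}

\section{Proofs in Section~\ref{sec:blind}}
\begin{proof}[Proof of Theorem~\ref{thm:blind}]
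There is a single epoch, so $N=n$, and every block has $m_k=n$. Lemma~\ref{lem:martingale}(d) and Lemma~\ref{lem:regret} give
\[
\sqrt n\;\EE\Big(\sum_{t=1}^T\|\nabla f(x_t)\|_*^2\Big)^{1/2}=\EE\Big(\sum_{k=1}^Kn^2\rho_k^2\Big)^{1/2}\le4\EE\|Z_K\|_*\le4\big(\ER+2Gn\big).
\]
Divide by $\sqrt{nT}$. If $\ER\le R$ and $n=\lceil R/G\rceil$, the resulting bound is at most $12G\sqrt{n/T}$, and $G^2n\le GR+G^2$.
\end{proof}

\section{Proofs in Section~\ref{sec:lower}}
The proof uses two instances. The first forces the method to leave the initial point quickly. The second imitates the first for a while and punishes the method for leaving. Its oracle is made unbiased by rare large answers, a device also used by \citet{arjevani2023}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
After translating and rescaling, we may assume $x_1=0$ and $M=\beta=1$. Let $b=32\alpha$ and $\varepsilon=1/(2b)$. Define $f_0$ and $f_1$, up to constants, by
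\[
f_0'(x)=\min\{0,\,-\varepsilon+\max\{0,x-b\}\},\qquad f_1'(x)=\max\{-b,\min\{x,b\}\}.
\]
Both functions are $1$-smooth. Their initial gaps are $\varepsilon b+\varepsilon^2/2\le1$ and $0$. Let $\tilde x_t$ be the iterates of the method on $f_0$ with exact gradients. Since $f_0'=-\varepsilon$ on $(-\infty,b]$, inequality \eqref{eq:lower} gives
\begin{equation}\label{eq:first}
\Gamma\ge\varepsilon^2\,\EE\,\#\{t\le T:\tilde x_t\le b\}\ge\varepsilon^2=\frac1{4b^2}.
\end{equation}

Let $T_0=\lfloor\min\{T,\sigma^2/(8b^2)\}\rfloor$. We claim that $\Gamma\ge T_0/(8b^2)$. By \eqref{eq:first}, this holds if $T_0=0$ or if $\EE\,\#\{t\le T_0:\tilde x_t\le b\}\ge T_0/2$. In the remaining case, consider $f_1$ with the following oracle. Let $\theta_1,\dots,\theta_{T_0}$ be independent Bernoulli variables with mean $1/(2T_0)$. The oracle returns
\[
s_t=f_0'(x_t)+2T_0\,\theta_t\big(f_1'(x_t)-f_0'(x_t)\big)\qquad\text{for }t\le T_0,
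\]
and it returns $f_1'(x_t)$ afterwards. This oracle is unbiased. Since $|f_1'-f_0'|\le2b$, its variance is at most $8b^2T_0\le\sigma^2$, and $\EE|\xi_t|\le4b$. Hence $\EE\Psi(\xi_{1:T})\le\sum_{t\le T_0}\EE|\xi_t|\le4bT_0$.

With probability at least $1/2$, all the $\theta_t$ vanish. This event is independent of the method's seed, and on it $x_t=\tilde x_t$ for all $t\le T_0$ when the same seed is used in both runs. In expectation, more than $T_0/2$ of the points $\tilde x_1,\dots,\tilde x_{T_0}$ exceed $b$, and $f_1'=b$ at such points. So \eqref{eq:lower} gives
\[
\frac{b^2T_0}{4}\le4\alpha bT_0+\Gamma=\frac{b^2T_0}{8}+\Gamma.
\]
Thus $\Gamma\ge b^2T_0/8$, which proves the claim.

Combining the claim with \eqref{eq:first} and using $\max\{\lfloor z\rfloor,1\}\ge z/2$, we conclude that
\[
\Gamma\ge\frac{\max\{T_0,1\}}{8b^2}\ge\frac{\min\{T,\sigma^2\}}{128b^4}=2^{-27}\alpha^{-4}\min\{T,\sigma^2\}.\qedhere
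\]
\end{proof}

\end{document}
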